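# A resampling threshold for the hybrid FEM-PINN method for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid FEM-PINN method of Feng, Shangguan, Tang and Wan uses finite elements in time and neural networks in space, and it allows a different spatial training set at each time node. We show that this freedom can destroy convergence, and we determine when. We consider the heat equation in fixed dimension $d$, with piecewise linear Galerkin projection in time and two-layer tanh networks controlled by a path norm of order $s\ge3$. A training set of $P$ points is drawn $K$ times along the time axis. Put $\alpha=\frac12+\frac{2s+1}{2d}$. For uniform samples, $K\ge P^{2/d}$, representable solutions and sufficiently wide networks, the statistical error of the worst empirical minimizer has order $\min\{1,KP^{-\alpha}\}$ up to logarithms. If $K\gg P^\alpha\log P$, the initial value is zero and the source is smooth and compactly supported, then every norm-regularized minimizer of width at least $3P+2$ tends to zero in probability, whatever the regularization parameter. The lower bounds persist under adaptive sampling from bounded densities. An explicit example shows a similar collapse with two neurons per node and polynomially many time steps.

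## 1 Introduction

Physics-informed neural networks (PINNs) solve a differential equation by minimizing its residual at sampled points [1]. For evolution equations, Feng, Shangguan, Tang and Wan [2] expand the solution in a finite element basis in time and let a network produce the spatial coefficients. Time integrals are then computed accurately, and only space is sampled. Their loss has one term for each time node, and each term may have its own training set. Their adaptive algorithm draws these sets independently and then refines them separately.

It is natural to expect that fresh points at every node are at least as good as one reused set. We show that they can be much worse. With the same networks and the same number of residual evaluations, reusing one set is stable, while redrawing it can force the computed solution to zero.

### 1.1 Related work

**Error analysis of the hybrid method:** For the heat equation with $N$ time elements and one common sample of $P$ points, the error bound in [2] has a sampling term of order $NP^{-1/4}$. The authors note that their bound is not tight. They do not analyze node-dependent training sets, and we know of no lower bound for this case.

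**Overfitting of PINNs:** Doumèche, Biau and Boyer [3] construct inconsistent minimizing sequences with sharp transitions between the training points. Their weights diverge, and they show that ridge regularization restores risk consistency. Langer [4] proves non-uniqueness of minimizers when the weights are unrestricted. Convergence under compactness assumptions is studied in [5], and the experiments in [6] show regularization removing several failure modes. In our examples the norms of all nodal networks tend to zero, so regularization selects the wrong solution.

**Discretizations that change in time:** The closest classical result is Dupont's example [7]. There a Galerkin method for the heat equation converges to a wrong limit when the mesh changes at every step and the step is too small. Our result is an analogue in which the trial space stays fixed and only the training points change. Error bounds for sequential neural solvers in terms of the residuals at each step are given in [8].

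**Shallow network classes:** The number $\alpha$ is the metric entropy exponent found by Siegel and Xu [9] for shallow ReLU$^s$ networks. We use Siegel's uniform approximation theorem [10] and adapt the Radon transform embedding of Mao, Siegel and Xu [11]. Our upper bound also borrows the margin argument of Schapire, Freund, Bartlett and Lee [12], and Spijker's idea of measuring residuals by their partial sums [13].

### 1.2 Our contribution

We work in the setting of the error analysis in [2], described in Section 2. The dimension is fixed, and constants may depend on it.

- **Collapse.** Let the initial value be zero and the source smooth and compactly supported. If $K\gg P^\alpha\log P$, then with high probability there are networks of width $3P+2$ with exactly zero empirical loss and vanishing norm. Every norm-regularized minimizer of at least this width therefore tends to zero (Theorem 3.6). This also holds for adaptive sampling from bounded densities.
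- **Matching bounds.** For uniform samples with $K\ge P^{2/d}$, representable solutions and sufficient width, the worst empirical minimizer has error $\min\{1,KP^{-\alpha}\}$ up to logarithms (Theorems 3.7 and 3.8, Corollary 3.9). With one training set per node, the factor $N$ in the sampling term of [2] thus cannot be removed, and the correct exponent of $P$ is $\alpha$ rather than $1/4$.
- **Narrow networks.** For a particular source, two neurons per node produce collapse at any fixed regularization parameter once $N\gg(P\log N)^{s+1}$ (Proposition 4.1).

Section 2 describes the method and the training sets. Section 3 states the tools and the main estimates. Section 4 gives the two-neuron example, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 The hybrid FEM-PINN method

Let $\Omega$ be a Lipschitz domain contained in the unit ball $\mathbb B\subset\mathbb R^d$, and let $f$ be continuous on $\overline\Omega\times[0,T]$. We consider
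$$
\partial_tu-\Delta u=f\ \text{ in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=0 .
$$
Spatial $L^r$ norms refer to the uniform probability measure $\mu$ on $\Omega$. We write $\|\cdot\|_{L^2(L^2)}$ for the space-time norm and $(\cdot,\cdot)$ for the inner product in time. For a finite set $S$, let $\|F\|_S^2=|S|^{-1}\sum_{x\in S}F(x)^2$.

Let $N\ge4$, $\tau=T/N$ and $t_j=j\tau$, and let $\phi_0,\dots,\phi_N$ be the hat functions. Fix $\nu\in C^\infty(\mathbb R^d)$ that is positive in $\Omega$ and zero on $\partial\Omega$. As in [2], the trial functions of width $M$ are
$$
u_\theta(x,t)=\sum_{j=1}^N\nu(x)\omega_j(x)\phi_j(t),\qquad \omega_j(x)=\sum_{m=1}^Mc_{jm}\tanh(w_{jm}\cdot x+b_{jm}).
$$
For $0\le i\le N$ put
$$
\rho_i(v)=(\partial_tv-\Delta v,\phi_i),\qquad r_i(\cdot\,;\theta)=\rho_i(u_\theta)-(f,\phi_i).
$$
Given training sets $S_0,\dots,S_N\subset\Omega$, the empirical loss is
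$$
\widehat{\mathcal L}(\theta)=N\sum_{i=0}^N\|r_i(\cdot\,;\theta)\|_{S_i}^2 .
$$
This is the loss of [2] multiplied by $N$, which gives it the scale of a space-time mean square residual.

### 2.2 Path norm

Fix an integer $s\ge3$. For a network $\omega=\sum_mc_m\tanh(w_m\cdot x+b_m)$ set
$$
|\omega|_s=\sum_m|c_m|(1+\|w_m\|_1+|b_m|)^s,\qquad \|\theta\|=\max_j|\omega_j|_s .
$$
The path norm displayed in [2] has exponent one. The proof there also requires bounds on the path norms of the first and second derivatives, and $|\omega|_3$ dominates all of these. So $s=3$ is the natural choice.

Let $\Theta(M,Q)$ be the set of parameters of width $M$ with $\|\theta\|\le Q$. Clearly $|u_\theta|\le\|\nu\|_{L^\infty(\Omega)}\|\theta\|$. Along a sequence of bounded norm, a neuron whose inner parameters diverge tends to zero in $C^2(\overline\Omega)$. Hence all minimizers considered below exist.

### 2.3 Training sets

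Let $P\ge2$ and $1\le K\le N+1$. Divide $\{0,\dots,N\}$ into $K$ consecutive *blocks* whose sizes differ by at most one. All nodes of a block share one training set.

- In the *uniform design*, each block receives $P$ points, and all $KP$ points are independent with law $\mu$.
- In a *$\Gamma$-diffuse design*, points are generated one at a time. The block that receives the next point may depend on the past and on additional randomness. Given all this, the point has density at most $\Gamma$ with respect to $\mu$. Each block ends with between $1$ and $P$ points.

The uniform design is $1$-diffuse. The theorem in [2] concerns $K=1$. The adaptive algorithm of [2], started from independent sets, has $K=N+1$. It is $\Gamma$-diffuse whenever its learned densities are bounded by $\Gamma$.

We use the quantities
$$
\alpha=\frac12+\frac{2s+1}{2d},\qquad \delta_P=\Big(\frac{\log^2P}{P}\Big)^\alpha,\qquad \varepsilon=\frac{(P+\log^dK)^\alpha\log(KP)}{K}.
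$$
Constants $c,C>0$, and those hidden in $\lesssim$, may depend on $d,\Omega,T,\nu,s,\Gamma$. They never depend on $N,K,P,M,Q$.

## 3 Error analysis

### 3.1 Representation and sampling of shallow networks

We begin with two known results.

**Lemma 3.1** (Richter [14]). *Let $\mathfrak m$ be a positive measure and let $\varphi_1,\dots,\varphi_n$ be real integrable functions. Some positive measure with at most $n$ atoms gives each $\varphi_k$ the same integral as $\mathfrak m$.*

Put $q=2d/(d+1)$, so that $\alpha=s/d+1/q$.

**Lemma 3.2** (Siegel [10, Theorem 2]). *For each probability measure $\mathfrak m$ on $\mathbb S^{d-1}\times[-1,1]$ and each $n\ge1$, there is a probability measure $\mathfrak m_n$ on this set with at most $n$ atoms such that*
$$
\Big\|\int(\vartheta\cdot x+b)_+^s\,d(\mathfrak m-\mathfrak m_n)(\vartheta,b)\Big\|_{W^{s,\infty}(\mathbb B)}\le Cn^{-1/q}.
$$

We say that $F$ has *cost at most $R$* if, for some signed measure $\mathfrak m$,
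$$
F(x)=\int\tanh(w\cdot x+b)\,d\mathfrak m(w,b)\ \text{ on }\Omega,\qquad \int(1+\|w\|_1+|b|)^s\,d|\mathfrak m|\le R .
$$
The next lemma is a tanh version of the embedding in [11]. Let $m_0=s+d+2$.

**Lemma 3.3.** *Let $0<h\le1$, and let $F\in C_c^{m_0}(\Omega)$ satisfy $\|\partial^\gamma F\|_\infty\le h^{-|\gamma|}$ for $|\gamma|\le m_0$. Then $F$ has cost at most $Ch^{-d\alpha}$.*

For the upper bound we need a sampling inequality.

**Lemma 3.4.** *Fix $\eta\ge0$. Let $S$ consist of $P\ge C$ independent points with law $\mu$. With probability at least $1-P^{-\alpha-1}$, every function $F=\nu\omega+\eta\Delta(\nu\tilde\omega)$ with $|\omega|_s,|\tilde\omega|_s\le1$ satisfies*
$$
\|F\|_{L^q}\lesssim\|F\|_S+(1+\eta P^{2/d})\,\delta_P, \tag{3.1}
$$
$$
\|F\|_{L^2}\lesssim\|F\|_S+(1+\eta P^{2/d})\,P^{1/(2d)}\delta_P. \tag{3.2}
$$
*The widths are arbitrary, and the constants do not depend on $\eta$.*

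Lemmas 3.3 and 3.4 are proved in Appendix C.

### 3.2 Galerkin projection in time

**Lemma 3.5.** *Consider a uniform mesh of an interval $I$ with hat functions $\phi_0,\dots,\phi_n$.*

*(a) For $\rho_1,\dots,\rho_n$ in a Hilbert space, there is a unique $y=\sum_{j\ge1}y_j\phi_j$ with $(y',\phi_i)=\rho_i$ for $1\le i\le n$. With $\Sigma_k=\rho_k+\rho_{k-2}+\cdots$ (positive indices only), it satisfies $\max_j\|y_j\|\le6\max_k\|\Sigma_k\|$.*

*(b) For $\kappa\ge0$ and $g\in L^2(I;\mathbb C)$, there is a unique $z=\sum_{j\ge1}z_j\phi_j$ with $(z'+\kappa z,\phi_i)=(g,\phi_i)$ for $1\le i\le n$. It satisfies*
$$
\kappa\|z\|_{L^2(I)}\le\|g\|_{L^2(I)},\qquad \max_j|z_j|\le12|I|^{1/2}\|g\|_{L^2(I)} .
$$

*Proof.* (a) The equations are $y_{i+1}-y_{i-1}=2\rho_i$ for $i<n$ and $y_n-y_{n-1}=2\rho_n$, with $y_0=0$. Hence $y_j=2\Sigma_{j-1}$ for even $j$, and $y_j=y_1+2\Sigma_{j-1}$ for odd $j$, where $\Sigma_0=0$. The last equation gives $y_1=2(-1)^{n+1}(\Sigma_n-\Sigma_{n-1})$.

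(b) Test with $\bar z$. Since $\operatorname{Re}\int_Iz'\bar z=|z_n|^2/2\ge0$, the first bound follows. Part (a) then gives $\max_j|z_j|\le6\|g-\kappa z\|_{L^1(I)}$, which yields the second. The square system is therefore injective, hence solvable. ∎

### 3.3 Error estimates for the heat equation

The first theorem says that, after enough redraws, a function close to zero satisfies every sampled equation exactly.

**Theorem 3.6** (Collapse). *Let $f\in C_c^\infty(\Omega\times(0,T])$, and allow the constants to depend on $f$. Consider a $\Gamma$-diffuse design with $K\ge C\log P$. With probability at least $1-(KP)^{-1}$, there is $\theta^\circ$ of width $3P+2$ with*
$$
\widehat{\mathcal L}(\theta^\circ)=0,\qquad \|\theta^\circ\|\le C\varepsilon .
$$
*On this event, for all $M\ge3P+2$ and all $\lambda>0$, every minimizer $\hat\theta$ of $\widehat{\mathcal L}(\theta)+\lambda\|\theta\|^2$ at width $M$ satisfies $\|u_{\hat\theta}\|_{L^\infty}\le C\varepsilon$. So does every zero-loss parameter of least norm.*

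Before total collapse, the error that the loss cannot detect grows linearly in $K$.

**Theorem 3.7** (Lower bound). *Consider a $\Gamma$-diffuse design with $K\ge C\log P$. With probability at least $1-(KP)^{-1}$, the following holds for all $f,M,Q$. For every $\theta\in\Theta(M,Q/2)$ there is $\theta'\in\Theta(M+3P+2,Q)$ such that $r_i(\cdot\,;\theta')=r_i(\cdot\,;\theta)$ on $S_i$ for all $i$, and*
$$
\|u_{\theta'}-u_\theta\|_{L^2(L^2)}\ge cQ\min\Big\{1,\frac{K}{P^\alpha\log P}\Big\}.
$$

**Theorem 3.8** (Upper bound). *Consider the uniform design. With probability at least $1-P^{-1}$, for all $f,M,Q$ and all $\theta,\theta'\in\Theta(M,Q)$,*
$$
\|u_\theta-u_{\theta'}\|_{L^2(L^2)}\le C\big(\widehat{\mathcal L}(\theta)+\widehat{\mathcal L}(\theta')\big)^{1/2}+CQ\min\{1,(K+P^{2/d})\delta_P\}.
$$

Theorems 3.6 and 3.7 are proved in Appendix A, and Theorem 3.8 in Appendix B. The two lower bounds control the residuals point by point, so they are unaffected by positive weights in the loss, such as the adaptive weights of [2].

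**Corollary 3.9.** *Consider uniform designs.*

*(a) Suppose that $u=u_\theta$ for some $\theta\in\Theta(M_0,Q/2)$, as holds for $u=t\nu(x)$ when $Q$ is large. Let $M\ge M_0+3P+2$, $K\ge P^{2/d}$ and $P\ge C$. Let $\mathcal E$ be the supremum of $\|u_{\hat\theta}-u\|_{L^2(L^2)}$ over the minimizers $\hat\theta$ of $\widehat{\mathcal L}$ on $\Theta(M,Q)$. With probability at least $1-2/P$,*
$$
cQ\min\Big\{1,\frac{K}{P^\alpha\log P}\Big\}\le\mathcal E\le CQ\min\Big\{1,\frac{K\log^{2\alpha}P}{P^\alpha}\Big\}.
$$

*(b) Let $0\ne u\in C_c^\infty(\Omega\times(0,T])$ and $N,P\to\infty$. The following hold with probability tending to one.*

- *If $K=o(P^\alpha/\log^{2\alpha}P)$, then for fixed $Q$, uniformly over $\|\theta\|\le Q$, we have $\|u_\theta-u\|_{L^2(L^2)}\le C\widehat{\mathcal L}(\theta)^{1/2}+o(1)$.*
- *If $K/(P^\alpha\log P)\to\infty$, then the relative error of every minimizer in Theorem 3.6 is $1+o(1)$.*

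*Proof.* (a) The minimum of the loss is zero and is attained at $\theta$. Apply Theorems 3.7 and 3.8.

(b) In the second case $\varepsilon\to0$, so Theorem 3.6 applies.

For the first case, fix $\zeta>0$. By Lemma 3.3, each function in $C_c^\infty(\Omega)$ is a limit of networks in $C^2(\overline\Omega)$. Approximate $\partial_tu/\nu$ by such networks, using a partition of unity in time, and integrate in $t$. This gives a finite sum $v=\nu\sum_m\beta_m(t)\tanh(w_m\cdot x+b_m)$ with smooth $\beta_m$, $\beta_m(0)=0$, and
$$
|u-v|+|(\partial_t-\Delta)(u-v)|\le\zeta .
$$
The nodal interpolant of $v$ is some $u_{\theta'}$ with $\|\theta'\|$ bounded independently of $N$. It satisfies
$$
\widehat{\mathcal L}(\theta')^{1/2}+\|u_{\theta'}-u\|_{L^2(L^2)}\le C\zeta+o(1).
$$
Since $\alpha>2/d$, we have $(K+P^{2/d})\delta_P\to0$. Apply Theorem 3.8 and let $\zeta\to0$. ∎

In part (a) there is no discretization, approximation or optimization error, so $\mathcal E$ is purely statistical. For $s=3$ and one training set per node, part (b) places the threshold at
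$$
N\approx P^{\frac12+\frac7{2d}}
$$
up to logarithms. With one common set, the first alternative applies however fast $N$ grows.

## 4 An example with two neurons

The following example shows the mechanism directly. It also shows that small width does not by itself prevent collapse.

**Proposition 4.1.** *Let $f=\nu$, and consider the uniform design with $K=N+1$ and $P\ge C$. Put $\varepsilon'=(P\log N)^{s+1}/N$. With probability at least $1-N^{-1}$, there is $\theta$ of width $2$ with*
$$
\widehat{\mathcal L}(\theta)^{1/2}+\|\theta\|\le C\varepsilon' .
$$
*Hence every minimizer $\hat\theta$ of $\widehat{\mathcal L}+\lambda\|\cdot\|^2$ at any width $M\ge2$ satisfies $\|u_{\hat\theta}\|_{L^\infty}\le C(1+\lambda^{-1/2})\varepsilon'$.*

*Proof.* One neuron is constant in space and rises at unit speed. The other is a thin front that sweeps across the domain and resets the function. The front moves only when no training point can see it.

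Let $L=2\lceil C_0(P+\log N)\rceil$ and $w=P\log N$. Write $j=nL+k$ with $0\le k<L$, and set
$$
\omega_j(x)=k\tau-\frac{L\tau}{2}\big(1+\tanh(w(b_j-x_1))\big).
$$
Each period starts with $b_{nL}=-2$. Within a period, put $b_{j+1}=b_j+1/P$ if $j$ is even, $b_j<2$, and no point of $S_j\cup S_{j+1}$ has $x_1\in[b_j-1/P,\,b_j+2/P]$. Otherwise put $b_{j+1}=b_j$.

The slab has measure at most $C/P$, and different attempts use different training sets. Given the past, each attempt therefore succeeds with probability at least $(1-C/P)^{2P}\ge c$. A complete period has $L/2$ attempts and needs $4P$ successes to reach $b_j=2$. For large $C_0$, Chernoff's bound shows that it fails with probability at most $N^{-2}$. Assume that all complete periods succeed.

If $|b-x_1|\ge1/P$, then $\tanh(w(b-x_1))$ is within $2N^{-2}$ of the sign of $b-x_1$. Hence
$$
\omega_{j+1}-\omega_j=\tau+O(L\tau N^{-2})\quad\text{on }S_j\cup S_{j+1}.
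$$
This is clear when the front waits or moves. At the end of a period it holds because the values pass from approximately $-\tau$ to approximately $0$. It also remains true when $\omega_0$ is replaced by zero.

The quantity $(\partial_tu_\theta,\phi_i)$ is $\nu/2$ times the sum of the increments adjacent to node $i$. On $S_i$ it therefore equals $(f,\phi_i)+O(L\tau N^{-2})$. Moreover,
$$
\|\theta\|\lesssim L\tau w^s\lesssim\varepsilon',\qquad |(\Delta u_\theta,\phi_i)|\lesssim\tau\|\theta\| .
$$
Thus $|r_i|\lesssim\tau\varepsilon'$ on $S_i$, which proves the first claim. The second follows by comparing objective values. ∎

For $d=1$ we have $\alpha=s+1$, so two neurons already attain the threshold exponent.

## 5 Conclusion

For the hybrid FEM-PINN method applied to the heat equation, each redraw of the spatial sample can cost an error of order $P^{-\alpha}$, and these costs add up. Under the assumptions of Section 3 this rate is sharp up to logarithms. After about $P^\alpha$ redraws, penalizing the nodal path norm selects a solution close to zero. Theorem 3.8 gives a remedy for uniform sampling, which is to keep each training set for many consecutive nodes.

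The results concern minimizers rather than a training algorithm. They are asymptotic in fixed dimension, so they make no prediction about the experiments in [2]. Three questions remain open: the exact rate for $K<P^{2/d}$, the threshold at bounded width when $d\ge2$, and the effect of penalties that couple neighboring time nodes.

## Appendix A Proofs of Theorems 3.6 and 3.7

Let $\Omega_0\subset\Omega$ be compact and let $t_*>0$. Let $g\in L^\infty(0,T;H^{m_0+d}(\mathbb R^d))$ vanish outside $\Omega_0\times[t_*,T]$. Constants in this appendix may depend on $\Omega_0$, $t_*$ and a bound for this norm of $g$.

We construct a small function whose sampled residuals are those of $g$. The training points form short-lived clusters in space and time, and we solve the equation separately on each cluster. Set
$$
\ell=\lceil2\log_2(KP)\rceil,\qquad h=c_0\min\{P^{-1/d},\ell^{-1}\},
$$
where $c_0$ is small. The hypothesis $K\ge C\log P$ makes $\ell/K$ as small as we wish. Also $h^{-d\alpha}\ell/K\lesssim\varepsilon$.

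**Clusters:** Label the $p$th point of block $k$ by $(k,p)$. Join two points if their block numbers differ by at most $2$ and their distance is at most $4h$. We claim that, with probability at least $1-(KP)^{-1}$, this graph has no self-avoiding path with $\ell$ edges.

There are at most $KP(5P)^\ell$ lists of $\ell+1$ distinct labels in which successive block numbers differ by at most $2$. Fix such a list, and put $p_0=\Gamma(4h)^d|\mathbb B|/|\Omega|$.

Follow the generation of the points. Each time a member of the list is drawn, other than the first one drawn, let $n$ be its distance *in the list* to the nearest member already drawn. If the list is a path, the new point must lie within $4hn$ of that member. This event has conditional probability at most $p_0n^d$. Thus the running product of the indicators of these events, each divided by $p_0n^d$, is a nonnegative supermartingale starting at one.

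Suppose that $j$ members have gap $n\ge n'$. Together with the first member drawn, they are pairwise at least $n'$ apart in the list, so $jn'\le\ell$. The $j$th largest gap is therefore at most $\ell/j$, and the product of all gaps is at most $\ell^\ell/\ell!\le3^\ell$. By Markov's inequality, the list is a path with probability at most $(3^dp_0)^\ell$.

Choose $c_0$ so that $5P3^dp_0\le1/2$. The union bound gives $KP2^{-\ell}\le(KP)^{-1}$, which proves the claim.

We now work on this event. Each connected component $\mathcal C$, called a cluster, has diameter at most $4h\ell$ and spans at most $2\ell$ blocks. Let $\{i_-,\dots,i_+\}$ be the smallest interval of nodes that contains the blocks of its points. Blocks have at most $4N/K$ nodes, so
$$
(i_+-i_-+2)\tau\lesssim\ell/K. \tag{A.1}
$$

**Local solutions:** If $\mathcal C$ has no point in $\Omega_0$, or if $i_-=0$, put $z^{\mathcal C}=0$. In both cases $(g(x,\cdot),\phi_i)=0$ for $x\in\mathcal C\cap S_i$. In the second case this is because (A.1) gives $t_{i_++1}<t_*$.

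For every other cluster, let $I=[t_{i_--1},t_{\min\{i_++1,N\}}]$. Take the Fourier transform in $x\in\mathbb R^d$, and apply Lemma 3.5(b) on $I$ with $\kappa=|\xi|^2$. We obtain a real function $z^{\mathcal C}$ that is piecewise linear in time and zero at the left end of $I$. Its nodal values satisfy
$$
\|z_j^{\mathcal C}\|_{C^{m_0}}\lesssim\|z_j^{\mathcal C}\|_{H^{m_0+d}}\le12|I|\,\|g\|_{L^\infty(H^{m_0+d})}\lesssim\ell/K. \tag{A.2}
$$
For $i_-\le i\le i_+$, the support of $\phi_i$ lies in $I$. Hence for every cluster,
$$
\rho_i(z^{\mathcal C})(x)=(g(x,\cdot),\phi_i)\qquad\text{for }x\in\mathcal C\cap S_i. \tag{A.3}
$$

**Gluing:** For $1\le j\le N$, let $X_{\mathcal C,j}=\mathcal C\cap(S_{j-1}\cup S_j\cup S_{j+1})$, where $S_{N+1}=\emptyset$. For fixed $j$, these sets are more than $4h$ apart from one another.

Mollify the indicator of the $\frac32h$-neighborhood of $X_{\mathcal C,j}$ at radius $h/2$. The resulting cutoff $\chi_{\mathcal C,j}$ equals one within distance $h$ of $X_{\mathcal C,j}$, vanishes beyond distance $2h$, and satisfies $|\partial^\gamma\chi_{\mathcal C,j}|\lesssim h^{-|\gamma|}$ for $|\gamma|\le m_0$. Define
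$$
z_j=\sum_{\mathcal C:\,X_{\mathcal C,j}\ne\emptyset}\chi_{\mathcal C,j}\,z_j^{\mathcal C},\qquad z=\sum_{j=1}^Nz_j\phi_j .
$$
The summands of $z_j$ have disjoint supports. If $x\in\mathcal C\cap S_i$ and $|j-i|\le1$, then $z_j=z_j^{\mathcal C}$ near $x$; for $j=0$ both are zero. So (A.3) gives
$$
\rho_i(z)=(g,\phi_i)\quad\text{on }S_i,\qquad0\le i\le N. \tag{A.4}
$$

The support of $z_j$ lies within distance $6h\ell\le6c_0$ of $\Omega_0$. For small $c_0$ it lies in a fixed compact subset of $\Omega$, where $1/\nu$ is smooth. By (A.2), $|\partial^\gamma(z_j/\nu)|\lesssim h^{-|\gamma|}\ell/K$ for $|\gamma|\le m_0$. With Lemma 3.3 we conclude that
$$
\|z_j\|_\infty\lesssim\ell/K,\qquad z_j/\nu\ \text{ has cost at most }C\varepsilon. \tag{A.5}
$$

**Finite width:** Let $v=\sum_{j\ge1}\nu F_j\phi_j$, where each $F_j$ has cost at most $R$. The function $F_j$ enters the sampled residuals only through the numbers
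$$
(\phi_j',\phi_i)\,\nu(x)F_j(x)-(\phi_j,\phi_i)\,\Delta(\nu F_j)(x),\qquad x\in S_i,\quad|i-j|\le1 .
$$
There are at most $3P$ of them. They are integrals against the representing measure, since the cost bound permits two differentiations under the integral.

Treat the sign of the measure as an extra parameter. Apply Lemma 3.1 to these integrals, to $\int\nu F_j\,d\mu$, and to the cost integral. This gives $\theta\in\Theta(3P+2,R)$ with
$$
\rho_i(u_\theta)=\rho_i(v)\ \text{ on }S_i\text{ for all }i,\qquad \int u_\theta(\cdot,t)\,d\mu=\int v(\cdot,t)\,d\mu\ \text{ for all }t. \tag{A.6}
$$

**Proof of Theorem 3.6:** Take $g=f$ and $v=z$. By (A.4)–(A.6) we obtain $\theta^\circ$ with zero loss and $\|\theta^\circ\|\le C\varepsilon$. Each minimizer in the theorem has norm at most $\|\theta^\circ\|$, and $|u_{\hat\theta}|\lesssim\|\hat\theta\|$. ∎

**Proof of Theorem 3.7:** Fix $\psi\in C_c^\infty(\Omega)$ with $\int\psi\,d\mu=1$. Let $\beta$ be the nodal interpolant of $(t-T/2)_+$. Take $g=(\partial_t-\Delta)(\beta\psi)$. It satisfies the assumptions above with $t_*=T/4$, uniformly in $N$.

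Put $v=\beta\psi-z$. By (A.4), all sampled values of $\rho_i(v)$ vanish. By Lemma 3.3 and (A.5), the nodal values of $v/\nu$ have cost at most $R=C(1+\varepsilon)$. Also
$$
\int_0^T\!\!\int v\,d\mu\,dt\ge\frac{T^2}{8}-\frac{C\ell}{K}\ge\frac{T^2}{16}.
$$
Thus (A.6) gives $\tilde\theta\in\Theta(3P+2,R)$ with $\|u_{\tilde\theta}\|_{L^2(L^2)}\ge c$ and $\rho_i(u_{\tilde\theta})=0$ on $S_i$ for all $i$.

Multiply its outer weights by $Q/(2R)$ and append its neurons to $\theta$. The resulting $\theta'$ lies in $\Theta(M+3P+2,Q)$, has the same sampled residuals as $\theta$, and satisfies
$$
\|u_{\theta'}-u_\theta\|_{L^2(L^2)}\gtrsim Q/(1+\varepsilon).
$$
If $K\le P^{2\alpha}$, then $\varepsilon\lesssim P^\alpha\log P/K$. Otherwise $\varepsilon\lesssim(K^{1/2}+\log^{d\alpha}K)\log K/K\lesssim1$. The theorem follows in both cases. ∎

## Appendix B Proof of Theorem 3.8

Put $e=u_\theta-u_{\theta'}$ and $\rho_i=\rho_i(e)$. Since $\rho_i=r_i(\cdot\,;\theta)-r_i(\cdot\,;\theta')$,
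$$
D^2:=N\sum_{i=1}^N\|\rho_i\|_{S_i}^2\le2\widehat{\mathcal L}(\theta)+2\widehat{\mathcal L}(\theta').
$$
The bound $\|e\|_{L^2(L^2)}\lesssim Q$ always holds. We may therefore assume that $P$ is large and $K\le P^\alpha$.

**Sums of residuals:** Let $K'=K+P^{2/d}$, $L=\max\{1,\lfloor N/(4K')\rfloor\}$ and $\eta=L\tau$. Then
$$
\frac NL\,(1+\eta P^{2/d})\lesssim K'. \tag{B.1}
$$
If $L\ge2$, every block has at least $N/K-2\ge L$ nonzero indices. So in all cases we can partition $\{1,\dots,N\}$ into intervals that each lie in one block and have between $L$ and $2L-1$ elements.

Split each interval by parity, and call the nonempty parts *chains*. There are at most $2N/L$ chains, and each chain $J$ satisfies $L/3\le|J|\le L$.

Let $J'=\{a,a+2,\dots,b\}$ be an initial segment of a chain. The time differences telescope:
$$
\sum_{i\in J'}\rho_i=\frac{e_{\min\{b+1,N\}}-e_{a-1}}2-\sum_{i\in J'}\sum_j(\phi_j,\phi_i)\Delta e_j .
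$$
The coefficients in the double sum are nonnegative and total at most $\eta$. Hence this function is $2Q$ times a function of the kind in Lemma 3.4. All $i\in J'$ share one training set. By a union bound over the blocks, (3.1) and (3.2) hold for all these sums with probability at least $1-P^{-1}$.

**Decomposition:** For $i$ in a chain $J$, let $\bar\rho_i=|J|^{-1}\sum_{k\in J}\rho_k$. Define $g$ and $y$ in the span of $\phi_1,\dots,\phi_N$, with coefficients in $L^2(\Omega)$, by
$$
(g,\phi_i)=\bar\rho_i,\qquad(\partial_ty,\phi_i)=\rho_i-\bar\rho_i,\qquad1\le i\le N .
$$
Let $A$ be the operator $-\Delta$ with Dirichlet conditions. Each $e_j$ belongs to its domain. Along an eigenfunction with eigenvalue $\kappa$, the component of $e-y$ solves the problem of Lemma 3.5(b) with data $g-\kappa y$. Summing over eigenfunctions gives
$$
\|e\|_{L^2(L^2)}\le\|A^{-1}g\|_{L^2(L^2)}+2\|y\|_{L^2(L^2)}. \tag{B.2}
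$$

**The averaged part:** The conjugate exponent of $q$ is $2d/(d-1)$, read as $\infty$ when $d=1$. The Sobolev embedding of $H_0^1$ and duality give $\|A^{-1}F\|_{L^2}\lesssim\|F\|_{L^q}$. The time mass matrix has eigenvalues at least $\tau/6$. Using (3.1), the Cauchy–Schwarz inequality and (B.1), we get
$$
\begin{aligned}
\|A^{-1}g\|_{L^2(L^2)}^2&\lesssim N\sum_J\frac1{|J|}\Big\|\sum_{i\in J}\rho_i\Big\|_{L^q}^2\\
&\lesssim D^2+\frac{N^2}{L^2}\,Q^2(1+\eta P^{2/d})^2\delta_P^2\lesssim D^2+(QK'\delta_P)^2 .
\end{aligned}
$$

**The oscillating part:** If $L=1$, then $y=0$. If $L\ge2$, then $\eta P^{2/d}\le T/4$. The sequence $\rho_i-\bar\rho_i$ sums to zero on each chain. Each of its partial sums $\Sigma_k$ in Lemma 3.5(a) therefore has the form
$$
\sum_{i\in J'}\rho_i-\frac{|J'|}{|J|}\sum_{i\in J}\rho_i,
$$
where $J'$ is an initial segment of a single chain $J$. By (3.2),
$$
\max_j\|y_j\|_{L^2}\lesssim\sum_{i=1}^N\|\rho_i\|_{S_i}+QP^{1/(2d)}\delta_P\le D+QK'\delta_P .
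$$
Inserting both estimates into (B.2) proves the theorem. ∎

## Appendix C Proofs of Lemmas 3.3 and 3.4

### C.1 Proof of Lemma 3.3

**One variable:** Let $G\in H^{s+2}(\mathbb R)$ be real and supported in $[-2,2]$. Take a standard smooth, even, dyadic partition of unity $(\psi_k)_{k\ge0}$ in frequency. Thus $\psi_0$ is supported in $[-2,2]$, and $\psi_k$ in $2^{k-1}\le|\xi|\le2^{k+1}$ for $k\ge1$.

The Fourier transform of $\tanh'$ is $\Phi(\xi)=\pi\xi/\sinh(\pi\xi/2)$, which is smooth and positive. Define real Schwartz functions $G_k$ and $c_k$ by
$$
\widehat G_k=\psi_k\widehat G,\qquad \widehat c_k(\xi)=\frac{i\xi\,\psi_k(\xi)}{\Phi(2^{-k}\xi)}\,\widehat G(\xi).
$$
Then
$$
G_k(y)=\int\tanh(2^k(y-b))\,c_k(b)\,db .
$$
Indeed, both sides have the same derivative, and both vanish at infinity because $\int c_k=0$.

The multiplier defining $\widehat c_k$ and its first $s+1$ derivatives are $O(2^k)$. The derivatives of $\widehat G$ are the Fourier transforms of $(-iy)^lG$, and $G$ is supported in $[-2,2]$. Therefore
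$$
\int(1+|b|)^s|c_k(b)|\,db\lesssim\|\widehat c_k\|_{H^{s+1}}\lesssim2^k\min\{\|G\|_{L^2},\,2^{-k(s+2)}\|G\|_{H^{s+2}}\}.
$$
Multiply by $2^{ks}$ and sum, splitting the sum at $2^k=1/h$. For each unit vector $\vartheta$, the function $G(\vartheta\cdot x)$ has cost at most
$$
C\big(h^{-s-1}\|G\|_{L^2}+h\|G\|_{H^{s+2}}\big). \tag{C.1}
$$

**Several variables:** Fourier inversion in polar coordinates gives
$$
F(x)=\int_{\mathbb S^{d-1}}G_\vartheta(\vartheta\cdot x)\,d\vartheta,\qquad G_\vartheta(y)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\xi|^{d-1}\widehat F(\xi\vartheta)e^{i\xi y}\,d\xi .
$$
The hypothesis and interpolation give $\|F\|_{H^r}\lesssim h^{-r}$ for $0\le r\le m_0$. By Plancherel's theorem, for $n=0$ and $n=s+2$,
$$
\int_{\mathbb S^{d-1}}\|G_\vartheta\|_{H^n}^2\,d\vartheta\lesssim\|F\|_{H^{n+(d-1)/2}}^2\lesssim h^{-2n-(d-1)} .
$$
Multiply $G_\vartheta$ by a fixed cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Apply (C.1) and integrate over $\vartheta$. The total cost is at most $Ch^{-s-(d+1)/2}=Ch^{-d\alpha}$. ∎

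### C.2 Proof of Lemma 3.4

Split $S$ into two independent parts $S'$ and $S''$, each with at least $P/3$ points.

**Local polynomial fit:** Let $h=(C_1\log P/P)^{1/d}$. Partition $\Omega$ into the Voronoi cells of a maximal $h$-separated subset. There are $O(h^{-d})$ cells. Each cell $V$ has diameter at most $2h$ and, by the cone condition, contains a ball of radius $ch$. Hence polynomials of degree less than $s$ satisfy
$$
\|p\|_{L^\infty(V)}^2\lesssim h^{-d}\int_Vp^2\,d\mu .
$$
Take an orthonormal basis of these polynomials in $L^2(V,\mu)$, extended by zero. Products of two basis functions have supremum and variance $O(h^{-d})$. For large $C_1$, Bernstein's inequality shows that, with probability at least $1-\frac12P^{-\alpha-1}$, the empirical Gram matrices for $S'$ and $S''$ on all cells have eigenvalues in $[\frac12,2]$.

Let $\Pi F$ be the cellwise least-squares fit to $F$ on $S'$ by these polynomials. The Gram bounds give
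$$
\|\Pi F\|_{L^2}+\|\Pi F\|_{S''}\lesssim\|F\|_S. \tag{C.2}
$$
The bounds for $S'$ alone give $\|\Pi F\|_{L^\infty(V)}\lesssim\sup_V|F|$. Since $\Pi$ reproduces polynomials, Taylor's formula gives, for continuous $F$,
$$
\|F-\Pi F\|_\infty\lesssim h^l\|F\|_{W^{l,\infty}(\mathbb B)},\qquad0\le l\le s. \tag{C.3}
$$

**Covering:** For $\varphi(y)=\tanh(ay+b)$ we have $|\varphi^{(k)}|\lesssim|a|^k$ for $k\le s$, and $\|\varphi^{(s+1)}\|_{L^1(\mathbb R)}\lesssim|a|^s$. Apply Taylor's formula at $y=-1$ to each neuron. On $\mathbb B$, any $\omega$ with $|\omega|_s\le1$ is then a polynomial of degree at most $s$ with bounded coefficients, plus an integral of the functions $(\vartheta\cdot x+b)_+^s$, $|b|\le1$, against a measure of bounded mass.

Apply Lemma 3.2 to the positive and negative parts of this measure. We get $\omega_n$ with $\|\omega-\omega_n\|_{W^{s,\infty}}\lesssim n^{-1/q}$. It is described by $O(n)$ bounded parameters, and it depends on each of them in a Lipschitz way in $W^{2,\infty}$, because $s\ge3$. For $n\le P$, these approximants therefore have a net of radius $P^{-s-1}$ in $W^{2,\infty}$ with at most $e^{Cn\log P}$ elements.

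Let $n$ range over the powers of two in $[1,P]$, and put
$$
a_n=C_2\,h^s(1+\eta h^{-2})\,n^{-1/q}.
$$
For $F$ as in the lemma, let $G=F-\Pi F$. Use (C.3) with $l=s$ for the term $\nu\omega$, with $l=s-2$ for the term $\eta\Delta(\nu\tilde\omega)$, and with $l=0$ for the error of the net. For large $C_2$ we obtain $\|G\|_\infty\le a_1$. We also obtain sets $\mathcal N_n$, depending only on $S'$, with $\log|\mathcal N_n|\lesssim n\log P$, such that every $G$ is uniformly within $a_n$ of some $G'\in\mathcal N_n$.

**Level sets:** Let $\mu''$ be the empirical measure of $S''$. For a fixed set $E$, Chernoff's bound gives
$$
\mathbb P\big(\mu''(E)<\tfrac12\mu(E)\big)\le e^{-P\mu(E)/24}.
$$
Condition on $S'$, and apply this to the sets $\{|G'|>2a_n\}$ with $G'\in\mathcal N_n$. Outside an event of probability $\frac12P^{-\alpha-1}$, all $G$ and $n$ satisfy
$$
\mu(|G|>3a_n)\le2\mu''(|G|>a_n)+\frac{Cn\log P}{P}. \tag{C.4}
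$$

Let $r\in\{q,2\}$, and let $n_*>P/2$ be the largest $n$. The numbers $a_n$ form a geometric sequence, so
$$
|G|^r\lesssim a_{n_*}^r+\sum_na_n^r\mathbf 1_{\{|G|>3a_n\}},\qquad\sum_na_n^r\mathbf 1_{\{|G|>a_n\}}\lesssim|G|^r .
$$
Since $r\ge q$, we have $\sum_nn^{1-r/q}\lesssim\log P$ and $a_{n_*}^r\lesssim a_1^r/P$. Integrating and using (C.4) and $r\le2$, we find
$$
\|G\|_{L^r}\lesssim\|G\|_{S''}+a_1\Big(\frac{\log^2P}{P}\Big)^{1/r}.
$$
Combine this with (C.2). Since $h^{-2}\le P^{2/d}$ and $\alpha=s/d+1/q$, the case $r=q$ gives (3.1), and the case $r=2$ gives (3.2). ∎
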